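\documentclass[11pt, reqno]{amsart}

\usepackage[a4paper,top=30mm,bottom=30mm,left=32mm,right=32mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amsfonts, amssymb, mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[unicode=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\def\d{\mathrm{d}}
\def\eps{\varepsilon}
\def\R{\mathbb{R}}
\def\I{\mathcal{I}}
\def\K{\mathcal{K}}
\def\X{\mathcal{X}}
\def\Dir{\mathcal{E}}
\def\dd{\overline\nabla}
\def\Wop{\mathsf{W}}
\def\Prob{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\GG{\mathbb{G}}
\def\EE{\mathbb{E}}
\def\FF{\mathbb{F}}
\def\Surv{\mathbb{S}}
\def\TT{\mathbb{T}}
\def\Norm#1{\left\|#1\right\|}

\title[A coagulation limit for biological transportation networks]{A coagulation limit for the adaptation of \\ biological transportation networks on dense graphs}
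\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We derive the dense graph limit of the Hu--Cai adaptation dynamics in the nonconvex regime $0<\gamma<1$. The graphs are uniformly connected and converge in the cut norm to an arbitrary graphon, and the sources are bounded. The lengths and initial conductivities of the edges are independent and identically distributed; we impose a lower bound and a moment condition on their ratio, and we assume that the marginal metabolic cost has a positive density at zero. We prove that a forest of veins forms in an initial layer of duration $1/N$, where $N$ is the number of vertices. Its components obey a Smoluchowski coagulation equation coupled to a nonlocal Poisson equation, up to the gelation time of this system. There is no gelation if the graphon has rank one, or if the sources are symmetrically distributed at each location. In both cases, provided that the source distribution has no atoms, we identify the network that survives as $t\to\infty$: up to $o(N)$ edges, it is the output of an explicit edge contraction process. For independent, symmetric, degree-scaled sources that are close to Gaussian in relative entropy, this network is close in edit distance to a uniform spanning tree.
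\end{abstract}

\maketitle
\thispagestyle{empty}

\section{Introduction}
In this paper we study how a tree of veins emerges from a dense web of vessels under the adaptation dynamics of Hu and Cai \cite{HC}, and which tree it is.

We adopt the scaling of Alves and Haskovec \cite{AH1,AH2}. Let $\GG^N$ be a connected graph with vertex set $[N]=\{1,\dots,N\}$, edge set $\EE^N$ and adjacency matrix $W^N$. An edge $e$ has a length $L_e>0$ and a conductivity $C_e>0$, and we put $B_e:=C_e/L_e$. The vertex $i$ carries a source of intensity $\sigma_i/N$, where $\sum_i\sigma_i=0$. The pressures $P_i$ solve the Kirchhoff law
\begin{equation}\label{eq:K}
   \frac1N\sum_{j=1}^N W^N_{ij}B_{ij}(P_i-P_j)=\sigma_i\qquad\mbox{for } i\in[N].
\end{equation}
Writing $\dd_eP$ for the pressure difference along $e$, the flux is $Q_e=B_e\dd_eP$. The energy is the sum of the pumping power and of the metabolic cost,
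\begin{equation}\label{eq:F}
   F^N[B]=F^N_{\rm kin}[B]+F^N_{\rm met}[B]
   =\frac1{N^2}\sum_{e\in\EE^N}B_e(\dd_eP)^2+\frac1{\gamma N^2}\sum_{e\in\EE^N}B_e^\gamma L_e^{\gamma+1}.
\end{equation}
Each vessel adapts to the flux that it carries, according to
\begin{equation}\label{eq:HC}
   \frac{\d C_e}{\d t}=\left(\frac{Q_e^2}{C_e^{\gamma+1}}-1\right)C_e .
\end{equation}
Equivalently, $\dot B_e=-N^2B_e^{2-\gamma}L_e^{-\gamma-1}\,\partial F^N/\partial B_e$, so the energy decreases in time.

For $\gamma\ge1$ the energy is convex. Its dense graph limit was obtained in \cite{AH1} for uniformly positive conductivities, and in \cite{AH2}, by a dual formulation of $F^N_{\rm kin}$, for all nonnegative ones. The limit is a functional of a conductivity kernel on $[0,1]^2$.

The exponents that describe blood vessels and leaf venation, however, satisfy $0<\gamma<1$. In this regime every local minimizer is supported on a forest, and every spanning tree supports a local minimizer; see \cite{BHMR,HV,AHN}. A dense graph has $e^{(1+o(1))N\log N}$ spanning trees, so the outcome of \eqref{eq:HC} cannot be read off from the energy. Moreover, a tree uses a fraction $O(1/N)$ of the edges and is not described by a kernel. Global solutions of such dynamics were constructed in \cite{HKM,AHN}. For $\gamma=1$ the closely related Physarum dynamics is known to find shortest paths \cite{BMV}. For $\gamma<1$, simulations show that the dynamics stops in local minima that depend on the initial data \cite{RK}. We know of no earlier theorem that determines the selected network on a large graph.

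The main contribution of this paper is such a theorem, for random edge data, together with the limiting evolution that leads to it. The mechanism is as follows. After a change of variables, each edge has a finite budget, which it spends at the rate $(\dd_eP)^2$. While the budget lasts, the conductivity keeps its order of magnitude. When it is nearly exhausted, the edge turns into a vein that equalizes the pressures at its endpoints. Thus the dynamics is approximated by a \emph{contraction process}, in which every edge is contracted at a rate proportional to the power that it dissipates. The pressure in this process maximizes the dual functional of \cite{AH2} among the functions that are constant on the clusters of veins. We prove the following.
\begin{itemize}[leftmargin=2em]
\item For every limiting graphon, the clusters follow a Smoluchowski equation coupled to a nonlocal Poisson equation, up to a gelation time $T_*>0$ (Theorem~\ref{thm:main}).
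\item We have $T_*=\infty$ for rank-one graphons with arbitrary bounded sources, and for arbitrary graphons with symmetrically distributed sources (Theorem~\ref{thm:nogel}).
\item If $T_*=\infty$ and the source distribution has no atoms, the edges that survive as $t\to\infty$ are those of the final forest of the contraction process, with $o(N)$ exceptions (Theorem~\ref{thm:final}). The law of this forest does not depend on $\gamma$.
\item For nearly Gaussian sources, the surviving network is close to a uniform spanning tree of $\GG^N$ (Theorem~\ref{thm:ust}).
\end{itemize}

Let us point out the limits of these results. The edge data are independent, as in the mean-field model of distance \cite{AS}, so the lengths do not come from an embedding in space. We do not know whether gelation can occur for a general graphon with general sources. Finally, we determine the surviving edges, but not the limiting value of the energy.

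Several ingredients are borrowed. Removing a linear decay term by a time change, and passing to a mirror variable, are familiar devices for homogeneous models in machine learning \cite{LA,Wood}. Our uniqueness proof extends the argument of Norris \cite{Norris} to rates that depend on a self-consistent field. Advancing in short time steps by a subcritical branching process follows Riordan and Warnke \cite{RW}. On the complete graph our coagulation equation has the structure of ballistic aggregation \cite{EM}, with the pressure as the velocity. It differs from the bilinear equations of \cite{HP}, which gel, in that the rate depends on the mean velocity of a cluster. The link with spanning trees rests on the determinantal structure found in \cite{BP}, the sampling algorithm of \cite{HKPV} and the concentration inequality of \cite{PP}.

The paper is organized as follows. Section~\ref{sec:notation} fixes the notation and Section~\ref{sec:main} states the results. In Section~\ref{sec:rescaled} we rescale the dynamics, and in Section~\ref{sec:coag} we analyze the limit equation and prove Theorem~\ref{thm:nogel}. Theorems~\ref{thm:main}, \ref{thm:final} and \ref{thm:ust} are proved in Sections~\ref{sec:limit}, \ref{sec:final} and \ref{sec:ust}. The Appendix collects three facts about sparse random graphs.

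\section{Notation}\label{sec:notation}
Let $\I:=[0,1]$ and $\I_i^N:=[\frac{i-1}N,\frac iN]$. We identify vectors in $\R^N$ with functions on $\I$ that are constant on each $\I_i^N$, and $\Norm{\cdot}_q$ is the norm of $L^q(\I)$. In the same way $W^N$ defines a step function $w^N$ on $\I\times\I$. A graphon is a symmetric measurable function $w:\I\times\I\to[0,1]$, and $\Norm{\cdot}_\square$ is the cut norm \cite{Lovasz}. We write
\[
   (\Wop u)(x):=\int_\I w(x,y)u(y)\,\d y,\qquad d:=\Wop1,\qquad
   \Dir(u):=\frac12\iint w(x,y)\big(u(x)-u(y)\big)^2\d x\,\d y .
\]
The same objects for $w^N$ are $\Wop^N$, $d^N=(d_i)_{i\in[N]}$ and $\Dir^N$. Thus $Nd_i$ is the degree of $i$, and $\Dir^N(z)=N^{-2}\sum_e(\dd_ez)^2$.

Given $\Sigma>0$, let $\X:=\I\times[-\Sigma,\Sigma]$. A \emph{cluster} is an isomorphism class of finite trees whose vertices $v$ carry marks $(x_v,\sigma_v)\in\X$. The clusters with $k$ vertices form a compact space $\K_k$, and $\K$ is the disjoint union of these spaces. For $K\in\K$ we denote by $|K|$ the number of vertices, and
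\[
   \sigma_K:=\sum_{v\in K}\sigma_v,\qquad m_K:=\sum_{v\in K}d(x_v).
\]
Joining $u\in K$ to $v\in K'$ by an edge produces the cluster $K\cup_{uv}K'$. For a measure $n$ and a function $q$ on $\K$, we let $\langle q\rangle_n$ be the Lebesgue density of the measure $\int q_K\sum_{v\in K}\delta_{x_v}\,n(\d K)$ on $\I$, whenever it exists.

The \emph{empirical measure} of a spanning forest of $\GG^N$ is $\frac1N\sum_K\delta_K$. Here $K$ runs over the components, and the vertex $i$ has the mark $(i/N,\sigma_i)$. Convergence of measures on $\K$ is tested against continuous $\varphi$ with $\sup_K|\varphi(K)|/|K|<\infty$.

Limits of random quantities as $N\to\infty$, and the symbols $o(1)$ and $o(N)$, are understood in probability. An event holds \emph{with high probability} if its probability tends to one. The positive constants $c$ and $C$ do not depend on $N$.

\section{Assumptions and main results}\label{sec:main}
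Throughout, $0<\gamma<1$. As in \cite{AH2}, we assume that for some $\lambda>0$ and all $N\ge2$,
\begin{equation}\label{ass:gap}
   \sum_{i,j=1}^NW^N_{ij}(z_i-z_j)^2\ge\lambda N\sum_{i=1}^Nz_i^2\qquad\mbox{whenever }\sum_{i=1}^Nz_i=0 .
\end{equation}
We further assume that there is a graphon $w$, not necessarily $0$--$1$ valued, with
\begin{equation}\label{ass:cut}
   \Norm{w^N-w}_\square\to0 .
\end{equation}
The sources $\sigma_i=\sigma_i^N$ are deterministic and satisfy
\begin{equation}\label{ass:src}
   \sum_{i=1}^N\sigma_i=0,\qquad|\sigma_i|\le\Sigma,\qquad\frac1N\sum_{i=1}^N\delta_{(i/N,\sigma_i)}\rightharpoonup\pi\quad\mbox{on }\X .
\end{equation}
This covers the cell averages of any bounded function with zero mean, and also oscillating sources.

The pairs $(L_e,B_e^0)$ of lengths and initial values of $B_e$ are independent copies of a pair $(L,B^0)$ whose law does not depend on $N$. Let
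\[
   R_e:=L_e^{\gamma+1}(B_e^0)^{\gamma-1}
\]
be the initial marginal metabolic cost of $e$, and let $\Phi$ be its distribution function. We assume that
\begin{equation}\label{ass:edge}
   B^0\ge b_0>0,\qquad\bar b:=\Ex B^0<\infty,\qquad\Phi\mbox{ is continuous},\qquad\kappa:=\lim_{r\to0^+}\frac{\Phi(r)}r\in(0,\infty).
\end{equation}
For example, let all initial conductivities $C_e$ equal one, and let $L$ be distributed as the distance between two independent uniform points of a bounded planar domain. Then $B^0=1/L$ and $R_e=L_e^2$, and \eqref{ass:edge} holds for every $\gamma$.

Assumption \eqref{ass:gap} forces $\lambda\le2$ and $d_i\ge\lambda/4$. By \eqref{ass:cut}, $\Wop^N\to\Wop$ in the operator norm from $L^\infty$ to $L^1$. Hence $d^N\to d$ in $L^1$, $d\ge\lambda/4$, and
\begin{equation}\label{eq:SG}
   \Dir(u)\ge\frac\lambda2\int_\I d\,u^2\,\d x\qquad\mbox{whenever }\int_\I d\,u\,\d x=0 .
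\end{equation}
The same inequality holds for $\Dir^N$ and $d^N$ on step functions. We normalize all discrete pressures by $\sum_id_iP_i=0$.

We introduce a fast time $s$ and a rescaled pressure $U$ by
\begin{equation}\label{eq:time}
   s=\frac{(1-\gamma)\kappa N}{(1+\gamma)\bar b^2}\left(e^{(1+\gamma)t}-1\right),\qquad U(s):=\bar b\,e^{-t}P(t).
\end{equation}
The inverse map is denoted by $t_N(s)$. It is of order $1/N$ for fixed $s$.

The \emph{contraction process} is an increasing family of forests $\FF^N_s\subset\EE^N$ with $\FF_0^N=\emptyset$. Its pressure $\hat U(s)$ is the normalized maximizer of
\begin{equation}\label{eq:dual}
   \frac2N\sum_{i=1}^N\sigma_iz_i-\Dir^N(z)
\end{equation}
among all $z\in\R^N$ that are constant on each component of $\FF^N_s$. The edge $e$ is added when its residual budget
\begin{equation}\label{eq:rhat}
   \hat r_e(s):=\hat\rho_e-\int_0^s(\dd_e\hat U)^2\,\d s',\qquad\hat\rho_e:=-N\log\big(1-\Phi(R_e)\big),
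\end{equation}
reaches zero. The $\hat\rho_e$ are independent and exponential with mean $N$. Hence $\FF^N_s$ is a Markov chain in which $e$ is added at the rate $(\dd_e\hat U)^2/N$. It stops in a forest $\FF^N_\infty$ when every component has zero total source.

The limit problem is posed for measures $n_s$ on $\K$ and a field $h=h(s,x)$. It consists of the coagulation equation
\begin{equation}\label{eq:Smol}
\begin{split}
   \frac{\d}{\d s}\int\varphi\,\d n_s=\frac12\iint&\sum_{u\in K,\,v\in K'}w(x_u,x_v)\,(p_K-p_{K'})^2\\
   &\times\big[\varphi(K\cup_{uv}K')-\varphi(K)-\varphi(K')\big]\,n_s(\d K)\,n_s(\d K'),
\end{split}
\end{equation}
where $n_0=\pi$ is carried by $\K_1=\X$ and
\begin{equation}\label{eq:p}
   p_K=p_K(s):=\frac1{m_K}\Big(\sigma_K+\sum_{v\in K}h(s,x_v)\Big),
\end{equation}
together with the closure relation
\begin{equation}\label{eq:closure}
   h(s,\cdot)=\Wop\langle p\rangle_{n_s},\qquad\int_\I d\,\langle p\rangle_{n_s}\,\d x=0\qquad\mbox{for a.e.\ }s .
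\end{equation}
Equations \eqref{eq:p}--\eqref{eq:closure} are the nonlocal Poisson equation of \cite{AH2} with unit conductivity, in which each cluster has been short-circuited.

We call a solution on $[0,T)$ \emph{regular} if the following hold. The field $h$ and the mean cluster size
\[
   \chi(s):=\int|K|^2\,n_s(\d K)
\]
are bounded on compact time intervals. Mass is conserved, in the sense that
\begin{equation}\label{eq:mass}
   \int\sum_{v\in K}\delta_{(x_v,\sigma_v)}\,n_s(\d K)=\pi .
\end{equation}
Finally, \eqref{eq:Smol} holds in integrated form for all bounded measurable $\varphi$. We use the same term for solutions of \eqref{eq:Smol}--\eqref{eq:p} with a prescribed field $h$. The limiting pumping power is $E(s):=\int p_K\sigma_K\,n_s(\d K)$.

\begin{theorem}\label{thm:main}
Assume \eqref{ass:gap}--\eqref{ass:edge}. The system \eqref{eq:Smol}--\eqref{eq:closure} has a unique maximal regular solution. It is defined on an interval $[0,T_*)$ with $T_*>0$, and $\chi$ is unbounded if $T_*<\infty$. For every $T<T_*$ the following statements hold as $N\to\infty$.
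\begin{enumerate}[label={\rm (\roman*)}]
\item The pressure and the pumping power of the adaptation dynamics \eqref{eq:HC} satisfy
\[
   \int_0^T\big\|U(s)-\hat U(s)\big\|_1\,\d s\to0,\qquad\int_0^T\big|\bar b\,F^N_{\rm kin}[B(t_N(s))]-E(s)\big|\,\d s\to0 .
\]
\item For every $\Lambda\ge2^{1/(1-\gamma)}$, the edges that have been amplified by the factor $\Lambda$ satisfy
\[
   \big|\{e:\,B_e(t_N(T))\ge\Lambda B_e^0\}\,\triangle\,\FF^N_T\big|\le CT\Lambda^{\gamma-1}N+o(N),
\]
where $C$ does not depend on $T$ and $\Lambda$.
\item The empirical measure of $\FF^N_T$ converges to $n_T$.
\end{enumerate}
\end{theorem}

The time $T_*$ is the gelation time. The next result gives two classes of data for which it is infinite. The first contains complete graphs and dense Erd\H{o}s--R\'enyi graphs with arbitrary bounded sources.

\begin{theorem}\label{thm:nogel}
In the setting of Theorem~\ref{thm:main} we have $T_*=\infty$ in each of the following cases.
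\begin{enumerate}[label={\rm (\alph*)}]
\item The graphon has rank one, $w(x,y)=g(x)g(y)$. If $w$ is equal to a constant $q$, then $\chi(s)=1+\frac{2s}q\int\sigma^2\,\d\pi$.
\item The graphon is arbitrary and $\pi$ is invariant under $(x,\sigma)\mapsto(x,-\sigma)$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} concerns physical times of order $1/N$. Nevertheless, this short layer decides the fate of the network. Let
\[
   \Surv^N:=\Big\{e\in\EE^N:\ \limsup_{t\to\infty}C_e(t)>0\Big\}
\]
be the set of surviving edges. Here $t\to\infty$ is taken at fixed $N$.

\begin{theorem}\label{thm:final}
Assume \eqref{ass:gap}--\eqref{ass:edge}. Suppose that $T_*=\infty$ and that the $\sigma$-marginal of $\pi$ has no atoms. Then
\[
   \big|\Surv^N\,\triangle\,\FF^N_\infty\big|=o(N),\qquad|\Surv^N|=N+o(N).
\]
Moreover, $|\Surv^N\triangle\FF^N_s|=n_s(\K)N+o(N)$ for every $s$, and $n_s(\K)\to0$ as $s\to\infty$.
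\end{theorem}

Our last result concerns random sources. Let $Z_1,Z_2,\dots$ be independent copies of a bounded symmetric random variable with variance one, independent of the edge data. Suppose that its law has finite relative entropy $\mathfrak h$ with respect to the standard Gaussian law, and set
\begin{equation}\label{eq:randsrc}
   \sigma_i:=\sqrt{d_i}\,Z_i-d_i\,\frac{\sum_j\sqrt{d_j}\,Z_j}{\sum_jd_j}.
\end{equation}

\begin{theorem}\label{thm:ust}
Assume \eqref{ass:gap}, \eqref{ass:cut}, \eqref{ass:edge} and \eqref{eq:randsrc}. Then $\Surv^N$ can be coupled with a uniform spanning tree $\TT^N$ of $\GG^N$ so that
\[
   \limsup_{N\to\infty}\Ex\min\Big\{1,\frac{|\Surv^N\triangle\TT^N|}N\Big\}\le C_0\sqrt{\mathfrak h},
\]
where $C_0$ is an absolute constant.
\end{theorem}

Normalized truncated Gaussians make $\mathfrak h$ arbitrarily small. For such sources, the shape of the selected network is close to that of a spanning tree drawn at random from all those that support a local minimizer. The network is of course correlated with the lengths and the sources. The local structure of $\TT^N$ is described in terms of $w$ in \cite{HNT}.

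\section{The rescaled dynamics}\label{sec:rescaled}
We define the initial and the residual budget of an edge by
\[
   \rho_e:=\kappa NR_e,\qquad r_e(s):=\kappa NL_e^{\gamma+1}\big(e^tB_e(t)\big)^{\gamma-1},
\]
and we put $\beta_e:=B_e^0/\bar b$. By \eqref{ass:edge}, $\Prob(\rho_e\le u)\le Cu/N$ for all $u>0$. Also, for each fixed $u$,
\begin{equation}\label{eq:rhoclose}
   |\rho_e-\hat\rho_e|\to0\qquad\mbox{uniformly over the edges with }\min\{\rho_e,\hat\rho_e\}\le u .
\end{equation}

\begin{lemma}\label{lem:budget}
The solution of \eqref{eq:K}, \eqref{eq:HC} is global and positive. For all $s\ge0$,
\begin{equation}\label{eq:r}
   r_e(s)=\rho_e-\int_0^s(\dd_eU)^2\,\d s'>0,
\end{equation}
and $U(s)$ solves \eqref{eq:K} with $B_e$ replaced by the nondecreasing function
\[
   \tilde B_e(s):=\beta_e\big(\rho_e/r_e(s)\big)^{1/(1-\gamma)} .
\]
If $e\in\Surv^N$, then $r_e(s)\to0$ as $s\to\infty$. The sources sum to zero on each component of $([N],\Surv^N)$.
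\end{lemma}

\begin{proof}
A potential flow has no cycles, so $|Q_e|\le N\sum_i|\sigma_i|$. Since $\frac{\d}{\d t}C_e^{\gamma+1}=(\gamma+1)(Q_e^2-C_e^{\gamma+1})$, the conductivities stay bounded and $C_e(t)\ge e^{-t}C_e(0)$. This gives global existence. From \eqref{eq:HC},
\[
   \frac{\d r_e}{\d t}=-(1-\gamma)\kappa Ne^{(\gamma-1)t}(\dd_eP)^2=-\frac{(1-\gamma)\kappa N}{\bar b^2}e^{(1+\gamma)t}(\dd_eU)^2,
\]
which is \eqref{eq:r}. We have $\tilde B_e=e^tB_e/\bar b$, so $\tilde B_e\dd_eU=Q_e$.

If $e$ survives, then $e^tB_e$ is unbounded, and the monotone function $r_e$ tends to zero. If it does not, then $Q_e^2\le B_eN^2F^N[B^0]\to0$. Summing \eqref{eq:K} over a component of $([N],\Surv^N)$ and letting $t\to\infty$ gives the last claim.
\end{proof}

Identity \eqref{eq:r} has the same form as \eqref{eq:rhat}. The next lemma lists the further properties that the two evolutions share.

\begin{lemma}\label{lem:common}
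The following statements hold for $(U,r)$, with $H:=\Wop^NU$. They also hold for $(\hat U,\hat r)$, with $H:=\Wop^N\hat U$.
\begin{enumerate}[label={\rm (\alph*)}]
\item $|U_i(s)|\le M$ for a constant $M$ that depends only on $\lambda$, $\Sigma$ and $b_0/\bar b$.
\item For all $T,\delta>0$ there are $\zeta_i(s)\ge0$ with $\int_0^T\Norm{\zeta}_1\d s\to0$ and the following property. If $s\le T$ and all edges leaving a set $X\subset[N]$ have $r_e(s)>\delta$, then
\begin{equation}\label{eq:balance}
   \Big|\sum_{i\in X}\big(d_iU_i-\sigma_i-H_i\big)(s)\Big|\le\sum_{i\in X}\zeta_i(s).
\end{equation}
\item The fields $H$, for all $N$ and all realizations, lie in a fixed compact subset of $L^1_{\rm loc}([0,\infty);L^1(\I))$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\beta_0:=b_0/\bar b\le1$, so that $\tilde B_e\ge\beta_0$. Testing the Kirchhoff law with $U$ gives $\beta_0\Dir^N(U)\le\Sigma\Norm U_2$. Hence $\Norm U_2\le C$ by \eqref{eq:SG}. At a vertex $i$ where $U$ is maximal we have $\Sigma\ge\beta_0(d_iU_i-\Norm U_1)$, and similarly at a minimum. The $L^2$ bound for $\hat U$ is obtained in the same way. The Euler--Lagrange equation of \eqref{eq:dual} is
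\begin{equation}\label{eq:EL}
   \sum_{i\in K}\big(d_i\hat U_i-\sigma_i-H_i\big)=0\qquad\mbox{for every component $K$ of }\FF^N_s,
\end{equation}
and it turns the $L^2$ bound into a uniform one.

(b) For the contraction process, \eqref{eq:EL} allows us to take $\zeta=0$. For the adaptation dynamics we sum the Kirchhoff law over $X$. By antisymmetry, the sum in \eqref{eq:balance} equals
\[
   \frac1N\sum_{i\in X}\sum_{j=1}^NW^N_{ij}(1-\beta_{ij})(U_i-U_j)-\frac1N\sum_{i\in X}\sum_{j\notin X}W^N_{ij}(\tilde B_{ij}-\beta_{ij})(U_i-U_j).
\]
On an edge leaving $X$ we have $0\le\rho_e-r_e\le4M^2T$ and $r_e>\delta$. Therefore $0\le\tilde B_e-\beta_e\le C_{T,\delta}\,\beta_e/(1+\rho_e)$, and \eqref{eq:balance} holds with
\[
   \zeta_i:=\Big|\frac1N\sum_jW^N_{ij}(1-\beta_{ij})(U_i-U_j)\Big|+\frac{2MC_{T,\delta}}N\sum_jW^N_{ij}\frac{\beta_{ij}}{1+\rho_{ij}} .
\]
The expectation of the second term is at most $C\,\Ex[\beta_e/(1+\kappa NR_e)]$, which tends to zero by dominated convergence. The average over $i$ of the first term is bounded, uniformly in $s$, by
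\[
   2M\max_{a,a'\in\{-1,1\}^N}\frac1{N^2}\sum_{i,j}a_ia'_jW^N_{ij}(1-\beta_{ij}).
\]
Write $1-\beta_e$ as the sum of a bounded centered variable and a variable that is small in $L^1$. Hoeffding's inequality, with a union bound over the $4^N$ sign patterns, handles the first part, and Markov's inequality the second. So the maximum tends to zero.

(c) Let $E^N(s):=\frac1N\sum_i\sigma_iU_i(s)$, and let $\Dir_s$ be the Dirichlet form with the conductivities $\tilde B(s)$. For $s<s'$ we have $\Dir_s\le\Dir_{s'}$, and so
\[
   \beta_0\Dir^N\big(U(s')-U(s)\big)\le\Dir_s\big(U(s')\big)-2E^N(s')+E^N(s)\le E^N(s)-E^N(s').
\]
The same bound holds for $\hat U$, by orthogonality. Since $0\le E^N\le\Sigma M$, we obtain
\[
   \int_0^\infty\Norm{U(s+\tau)-U(s)}_2^2\,\d s\le C\tau .
\]
The operators $\Wop^N$ have finite rank and converge to the compact operator $\Wop$. Hence the values $H(s)$ lie in a fixed compact subset of $L^1(\I)$. Together with the estimate on time translates, this proves (c).
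\end{proof}

From now on we fix
\[
   \Theta:=4\big(4(\Sigma+M)/\lambda\big)^2 .
\]
This constant bounds the squared pressure differences of $U$ and $\hat U$, and those given by \eqref{eq:p} when $|h|\le M$.

\section{The coagulation equation}\label{sec:coag}
We write $a(K,K'):=(p_K-p_{K'})^2\sum_{u,v}w(x_u,x_v)$ for the total merging rate. For bounded $h$ it is at most $C|K||K'|$.

Let $\mathfrak m$ be the measure on $\K$ obtained by putting independent marks with law $\pi$ on each finite tree. A regular solution satisfies
\begin{equation}\label{eq:gain}
   n_s\le n_0+\int_0^s\mathrm{Gain}_{s'}\,\d s',
\end{equation}
where $\mathrm{Gain}_s$ is the measure given by the term $\varphi(K\cup_{uv}K')$ in \eqref{eq:Smol}. The gain on $\K_k$ involves only smaller clusters. By induction on $k$, both $n_s$ and $\mathrm{Gain}_s$ are absolutely continuous with respect to $\mathfrak m$.

\begin{lemma}\label{lem:unique}
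Two regular solutions of \eqref{eq:Smol}--\eqref{eq:p} with the same prescribed field coincide on their common interval of existence. The same holds for two regular solutions of \eqref{eq:Smol}--\eqref{eq:closure}.
\end{lemma}

\begin{proof}
Let $(n,h)$ and $(\tilde n,\tilde h)$ be the solutions, restricted to a compact time interval. Put
\[
   \nu:=n-\tilde n,\qquad\bar n:=\tfrac12(n+\tilde n),\qquad Y:=\int|K|\,\d|\nu| .
\]
Since $\chi$ and $\tilde\chi$ are bounded, the equations hold for the densities in the space $L^1(|K|\,\d\mathfrak m)$. We may therefore test their difference with $\varphi=|K|\operatorname{sgn}\nu$.

If the rates were equal, the right-hand side would be the integral in \eqref{eq:Smol}, without the factor $\frac12$, against $\nu(\d K)\bar n(\d K')$. In it the term $-\varphi(K)$ contributes $-|K|$ against $|\nu|(\d K)$. The other two terms contribute at most $|K|+2|K'|$. The rates differ by at most $C|K||K'|\,\|h-\tilde h\|_\infty$. Hence
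\begin{equation}\label{eq:gronwall}
   Y'\le2\iint a(K,K')|K'|\,|\nu|(\d K)\,\bar n(\d K')+C\|h-\tilde h\|_\infty\le C\big(Y+\|h-\tilde h\|_\infty\big).
\end{equation}
This proves the first claim.

For the second claim it suffices to show that \eqref{eq:closure} implies $\|h-\tilde h\|_\infty\le CY$. Let
\[
   q:=p-\tilde p,\qquad y:=\langle q\rangle_n,\qquad z:=\langle\tilde p\rangle_n-\langle\tilde p\rangle_{\tilde n}.
\]
Then $\Norm z_1\le CY$ and $h-\tilde h=\Wop(y+z)$. The function $m_K\tilde p_K$ is a sum over the vertices of $K$. So \eqref{eq:mass} gives $\int d\,z\,\d x=0$, and then \eqref{eq:closure} gives $\int d\,y\,\d x=0$. By \eqref{eq:mass}, $y(x)$ is a conditional mean of $q$. Jensen's inequality and \eqref{eq:p} yield
\[
   \int_\I d\,y^2\,\d x\le\int m_Kq_K^2\,\d n=\int_\I y\,(h-\tilde h)\,\d x=\int_\I y\,\Wop(y+z)\,\d x .
\]
That is, $\Dir(y)\le\int y\,\Wop z\,\d x\le\Norm y_1\Norm z_1$. By \eqref{eq:SG} we get $\Norm y_2\le C\Norm z_1$, and therefore $\|h-\tilde h\|_\infty\le\Norm y_1+\Norm z_1\le CY$.
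\end{proof}

The existence of a solution will follow from the limit $N\to\infty$ in Section~\ref{sec:limit}. We now prove that in two cases it is global.

\begin{proof}[Proof of Theorem~\ref{thm:nogel}]
Let $\psi_K$ and $\psi'_K$ be sums of bounded functions of the marks over the vertices of $K$. We claim that on $[0,T_*)$,
\begin{equation}\label{eq:moment}
   \frac{\d}{\d s}\int\psi_K\psi'_K\,\d n_s=\iint a(K,K')\,\psi_K\,\psi'_{K'}\,n_s(\d K)\,n_s(\d K').
\end{equation}
By polarization we may take $\psi=\psi'$. Choose a smooth compactly supported function $f$ with $f(y)=y^2$ near zero, and test \eqref{eq:Smol} with $j^2f(\psi_K/j)$. The bracket in \eqref{eq:Smol} is bounded by $\|f''\|_\infty|\psi_K||\psi_{K'}|$. Since $\chi$ is locally bounded, dominated convergence as $j\to\infty$ gives \eqref{eq:moment}.

(a) Here $w(x,y)=d(x)d(y)/D$, where $D:=\int d\,\d x$. By \eqref{eq:closure} we have $h=0$. Thus $p_K=\sigma_K/m_K$ and $a=m_Km_{K'}(p_K-p_{K'})^2/D$. Let $\mu_j:=\int m_K^2p_K^j\,\d n_s$. Applying \eqref{eq:moment} to $m_K$ and $\sigma_K$ gives
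\[
   D\mu_0'=2(\mu_0\mu_2-\mu_1^2),\qquad D\mu_1'=\mu_0\mu_3-\mu_1\mu_2,\qquad D\mu_2'=2(\mu_1\mu_3-\mu_2^2).
\]
These equations imply $(\mu_0\mu_2-\mu_1^2)'=0$. Hence $\mu_0$ is an affine function of $s$. As $\chi\le16\lambda^{-2}\mu_0$, we conclude that $T_*=\infty$. If $w=q$, then $D=q$, $\mu_0=q^2\chi$ and $\mu_0\mu_2-\mu_1^2=q^2\int\sigma^2\d\pi$. This gives the stated formula.

(b) Changing the signs of $h$ and of all $\sigma_v$ maps solutions to solutions. By Lemma~\ref{lem:unique}, $h=0$ and $n_s$ is invariant under this change. Let $\eta_j:=\langle\sigma_Kp_K^j\rangle_{n_s}\in L^1(\I)$. Then $\eta_0=\eta_2=0$ by symmetry, and $\eta_1\ge0$ because $p_K=\sigma_K/m_K$. By \eqref{eq:moment},
\[
   \frac{\d}{\d s}\int\sigma_K^2\,\d n_s=2\int_\I\eta_2\Wop\eta_0\,\d x-2\int_\I\eta_1\Wop\eta_1\,\d x\le0 .
\]
Using \eqref{eq:moment} once more, with $\psi_K=\psi'_K=|K|$, we obtain
\[
   \chi'\le4\chi\int|K|^2p_K^2\,\d n_s\le\frac{64}{\lambda^2}\,\chi\int\sigma_K^2\,\d n_s\le\frac{64\Sigma^2}{\lambda^2}\,\chi .
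\]
Hence $\chi$ is bounded on bounded intervals, and $T_*=\infty$.
\end{proof}

\begin{lemma}\label{lem:czero}
If $T_*=\infty$ and the $\sigma$-marginal of $\pi$ has no atoms, then $n_s(\K)\to0$ as $s\to\infty$.
\end{lemma}

\begin{proof}
Let $\bar p:=\langle p\rangle_{n_s}$. By \eqref{eq:p}--\eqref{eq:mass}, for a.e.\ $s$,
\[
   \frac12\iint a\,\d n_s\,\d n_s=\int m_Kp_K^2\,\d n_s-\int_\I\bar p\,\Wop\bar p\,\d x=E(s).
\]
The middle expression equals $\big(\int m_Kp_K^2\,\d n_s-\int d\,\bar p^2\d x\big)+\Dir(\bar p)$, and the bracket is nonnegative. Thus \eqref{eq:SG} gives $E(s)\ge\frac\lambda2\int m_Kp_K^2\,\d n_s$.

Taking $\varphi=1$ in \eqref{eq:Smol}, we find $\frac{\d}{\d s}n_s(\K)=-E(s)$. So $\int_0^\infty E\,\d s\le1$, and $E(s_j)\to0$ along some sequence $s_j\to\infty$. Along this sequence $\int|K|p_K^2\,\d n_{s_j}\to0$, and hence $\Norm{h(s_j)}_\infty\to0$. By \eqref{eq:p}, $\int_{\K_k}\sigma_K^2\,\d n_{s_j}\to0$ for every $k$.

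The measure $n^\sharp:=n_0+\int_0^\infty\mathrm{Gain}_s\,\d s$ has total mass at most two, and it is absolutely continuous with respect to $\mathfrak m$. Since the $\sigma$-marginal has no atoms, $n^\sharp(\sigma_K=0)=0$. By \eqref{eq:gain},
\[
   \limsup_{j\to\infty}n_{s_j}(\K_k)\le n^\sharp(|\sigma_K|\le\eps)\qquad\mbox{for every }\eps>0,
\]
so $n_{s_j}(\K_k)\to0$. Finally, $n_s(|K|>k)\le1/k$, and $n_s(\K)$ is nonincreasing.
\end{proof}

\section{Proof of the coagulation limit}\label{sec:limit}
The adaptation dynamics is not a Markov chain on forests, because the pressure depends on all the budgets from the start. We therefore compare it with an auxiliary process in which the mean field is prescribed.

Let $h:[0,\infty)\times\I\to[-M,M]$ be measurable and deterministic, and let $h_i(s)$ be its average over $\I_i^N$. The \emph{$h$-process} is defined like the contraction process, with the same $\hat\rho_e$, except that its pressure on a component $K$ is
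\[
   V_i(s):=\frac{\sum_{j\in K}(\sigma_j+h_j(s))}{\sum_{j\in K}d_j},\qquad i\in K .
\]
We denote its forest by $\FF^{N,h}_s$ and its residual budgets by $r^h_e(s)$. Both this process and the contraction process inherit the lack of memory of the exponential law:
\begin{equation}\label{eq:memory}
\parbox{0.84\textwidth}{given the history of the forest up to time $s$, the residual budgets of the edges outside the forest are independent and exponential with mean $N$.}
\end{equation}

\begin{lemma}\label{lem:frozen}
Problem \eqref{eq:Smol}--\eqref{eq:p} with the field $h$ has a regular solution $n^h$ on an interval $[0,T^h)$, where $T^h\ge1/(2\Theta)$. If $T^h<\infty$, then $\chi$ is unbounded on this interval. For every $s<T^h$, the empirical measure of $\FF^{N,h}_s$ converges to $n^h_s$, and
\begin{equation}\label{eq:Vlimit}
   V(s)\rightharpoonup\langle p\rangle_{n^h_s}\quad\mbox{weakly in }L^2(\I),\qquad\frac1N\sum_i\sigma_iV_i(s)\to\int p_K\sigma_K\,\d n^h_s .
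\end{equation}
\end{lemma}

\begin{proof}
It is convenient to spread the mark of $i$ uniformly over $\I_i^N\times\{\sigma_i\}$, independently for different $i$, and to average the empirical measure accordingly. This does not affect its limit. The resulting measure $n^N_s$ satisfies $\langle1\rangle_{n^N_s}=1$.

Let $\varphi$ be continuous with compact support. Then $\int\varphi\,\d n_s^N$ satisfies \eqref{eq:Smol}, with $w^N$, $d^N$ and $(h_i)$ in place of $w$, $d$ and $h$, up to a martingale. The martingale has jumps of size $O(1/N)$ at a total rate of at most $\Theta N$, so it tends to zero locally uniformly. The drift is bounded. Hence the processes $n^N$ are tight for the vague topology, and their limit points are continuous in time.

Suppose that $n^N$ converges to a regular solution on $[0,s_0]$, which is true for $s_0=0$. Put $\eps:=1/(2\chi(s_0))$ and $s_1:=s_0+\eps/\Theta$. Only edges with $r_e^h(s_0)\le\eps$ can be added before $s_1$. By \eqref{eq:memory} and Lemma~\ref{lem:sprinkle}, there is a random variable $\xi$ with $\Ex\xi\le2\chi(s_0)$ such that
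\begin{equation}\label{eq:tight}
   \sup_{s\le s_1}\int_{|K|>k}|K|\,\d n_s^N\le\Prob(\xi>k)+o(1)\qquad\mbox{for every }k .
\end{equation}
Thus every limit point $n$ satisfies \eqref{eq:mass} and $\chi\le2\chi(s_0)$ on $[0,s_1]$.

We now pass to the limit in the drift at a fixed time $s\le s_1$, along a subsequence that converges almost surely in a Skorokhod representation. By \eqref{eq:tight} we may restrict the integral to $|K|,|K'|\le k$. Since $\langle1\rangle_{n_s^N}=\langle1\rangle_{n_s}=1$, we may replace $d^N,d$ and $(h_i),h$ by fixed continuous functions with the same bounds. The error is controlled by the $L^1(\I)$ distances.

What then multiplies $w^N(x_u,x_v)$ is a continuous function of the two rooted clusters $(K,u)$ and $(K',v)$. By the Stone--Weierstrass theorem it suffices to treat products. For a product, the integral has the form $\int f^N\,\Wop^Ng^N\,\d x$, where $f^N$ and $g^N$ are uniformly bounded and converge weakly to the corresponding functions $f$ and $g$ for $n_s$. This tends to $\int f\,\Wop g\,\d x$, by \eqref{ass:cut} and the compactness of $\Wop$.

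Consequently, every limit point is a regular solution on $[0,s_1]$. By Lemma~\ref{lem:unique} it is unique and deterministic. The same approximations give \eqref{eq:Vlimit}. We iterate, with $s_{l+1}=s_l+1/(2\Theta\chi(s_l))$, and set $T^h:=\lim s_l$. If this limit is finite, then $\chi(s_l)\to\infty$.
\end{proof}

The next lemma is the core of the argument. It shows that the $h$-process is stable under perturbations that need not be adapted to its filtration.

\begin{lemma}\label{lem:stable}
Let $(U,r,H)$ be either of the two evolutions of Lemma~\ref{lem:common}, and let $T<T^h$. For every $\eta>0$ there is $\delta_1>0$ such that
\[
   \Prob\Big(\int_0^T\Norm{H-h}_1\d s\le\delta_1\ \mbox{ and }\ \int_0^T\Norm{U-V}_1\d s>\eta\Big)\to0 .
\]
\end{lemma}

\begin{proof}
Put $D_i(s):=\int_0^s|U_i-V_i|\,\d s'$ and $\bar D:=\frac1N\sum_iD_i$. Let $\Gamma$ be the graph of the edges with $\min\{\rho_e,\hat\rho_e\}\le\Theta T+1$. On all other edges, both $r_e$ and $r_e^h$ exceed one on $[0,T]$. For $e=ij\in\Gamma$, \eqref{eq:rhoclose} gives
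\begin{equation}\label{eq:rdiff}
   |r_e(s)-r_e^h(s)|\le2\sqrt\Theta\,\big(D_i(s)+D_j(s)\big)+o(1).
\end{equation}
Let $\eps:=1/(2\chi(T))$, where $\chi$ refers to $n^h$. We call the components of the graph $\{e:r^h_e(T)\le\eps\}$ \emph{blocks}. By \eqref{eq:memory} and Lemmas~\ref{lem:frozen} and \ref{lem:sprinkle}, the fraction of vertices in blocks of size greater than $k$ is at most $\Prob(\xi>k)+o(1)$, for some finite random variable $\xi$.

\smallskip
\emph{Step 1: an estimate on one block.} Fix $k$ and $\delta\in(0,\eps/2)$, and let $\zeta$ be given by Lemma~\ref{lem:common}(b). Let $X$ be a block with $|X|\le k$ and
\begin{equation}\label{eq:goodblock}
   \sum_{i\in X}\int_0^T\big(\zeta_i+|H_i-h_i|\big)\,\d s\le\delta .
\end{equation}
Suppose that $r_e(s')>\delta$ for all edges leaving $X$, for some $s'\le T$. We claim that, for large $N$,
\begin{equation}\label{eq:blockest}
   \max_{i\in X}D_i(s')\le\omega_k(\delta),
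\end{equation}
where $\omega_k$ is deterministic and $\omega_k(\delta)\to0$ as $\delta\to0$.

Let $\mathcal A(s)$ be the set of edges inside $X$ with $\min\{r_e(s),r_e^h(s)\}\le\delta$. It increases with $s$, so $[0,s')$ splits into at most $k^2$ intervals on which it is constant. Let $[\tau,\tau')$ be one of them, and put
\[
   \theta:=\delta+\max\big\{|r_e(\tau)-r_e^h(\tau)|:\ e\in\Gamma,\ e\subset X\big\}.
\]
For $e\in\mathcal A(\tau)$ both residual budgets at time $\tau$ are at most $\theta$. As budgets never become negative,
\[
   \int_\tau^{\tau'}(\dd_eU)^2\,\d s\le\theta,\qquad\int_\tau^{\tau'}(\dd_eV)^2\,\d s\le\theta .
\]
Let $K$ be a component of $(X,\mathcal A(\tau))$, and let $i\in K$. The functions $U_i$ and $V_i$ are then within $k\sqrt{T\theta}$, in $L^1(\tau,\tau')$, of the respective $d^N$-weighted means over $K$.

All edges leaving $K$ have $r_e>\delta$ and $r^h_e>0$ on $[\tau,\tau')$. Hence \eqref{eq:balance} holds on $K$, and $\sum_{j\in K}(d_jV_j-\sigma_j-h_j)=0$. By \eqref{eq:goodblock}, the two means differ by at most $4\delta/\lambda$ in $L^1(\tau,\tau')$. So, as long as $\theta\le1$,
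\[
   \int_\tau^{\tau'}|U_i-V_i|\,\d s\le C_{k,T}\sqrt\theta\qquad\mbox{for all }i\in X .
\]
The value of $\theta$ on the next interval is therefore at most $C'_{k,T}\sqrt\theta$. On the first interval $\theta\le2\delta$, by \eqref{eq:rhoclose}. At most $k^2$ iterations give \eqref{eq:blockest}.

\smallskip
\emph{Step 2: errors travel at a finite speed.} Divide $[0,T]$ by points $0=s_0<s_1<\dots<s_{l_0}=T$ at distances of at most $\eps/(4\Theta)$. We prove by induction on $l$ that the lemma holds with $\bar D(s_l)$ in place of $\int_0^T\Norm{U-V}_1\d s$. This is trivial for $l=0$.

Call a block $X$ \emph{good} if $|X|\le k$, if \eqref{eq:goodblock} holds, and if $D_i(s_l)\le\eps/(20\sqrt\Theta)$ for every $i$ that lies in $X$ or is adjacent to $X$ in $\Gamma$. An edge leaving a good block has $r_e^h(s_l)>\eps$. By \eqref{eq:rdiff} it has $r_e(s_l)\ge3\eps/4$, and hence $r_e(s_{l+1})\ge\eps/2>\delta$. So Step~1 applies to every good block with $s'=s_{l+1}$.

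The number of vertices that violate the bound on $D_i(s_l)$ is at most $C\bar D(s_l)N$. By Lemma~\ref{lem:degree}, with high probability they and their $\Gamma$-neighbors number at most $C\bar D(s_l)^{1/2}N$. On the event $\int_0^T\Norm{H-h}_1\d s\le\delta_1$, at most $(\delta_1/\delta+o(1))N$ blocks violate \eqref{eq:goodblock}. Since all $D_i$ are uniformly bounded, on this event we have
\[
   \bar D(s_{l+1})\le\omega_k(\delta)+C\Big(\Prob(\xi>k)+k\,\bar D(s_l)^{1/2}+\frac{k\delta_1}\delta\Big)+o(1),
\]
with $C$ independent of $k$, $\delta$ and $\delta_1$. We first choose $k$ large and then $\delta$ small. Finally we choose $\delta_1$ small, using the induction hypothesis to control $\bar D(s_l)$. This completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider either of the two evolutions. By Lemma~\ref{lem:common}(c), every subsequence has a further subsequence along which $H$ converges in law. Let $h$ be any point in the support of the limit law, so that $|h|\le M$. Let $T<T^h$ and $\eta>0$. By Lemma~\ref{lem:stable}, with probability bounded away from zero along the subsequence,
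\[
   \int_0^T\Norm{H-h}_1\d s\le\eta\qquad\mbox{and}\qquad\int_0^T\Norm{U-V}_1\d s\le\eta .
\]
Recall that $H=\Wop^NU$ and $\sum_id_iU_i=0$. On the above event we thus have
\[
   \int_0^T\big\|h-\Wop^NV\big\|_1\d s\le2\eta,\qquad\int_0^T\Big|\frac1N\sum_id_iV_i\Big|\,\d s\le\eta .
\]
By \eqref{eq:Vlimit}, both integrals converge in probability to deterministic limits. As $\eta$ is arbitrary, these limits vanish, which is \eqref{eq:closure}. So $(n^h,h)$ is a regular solution of the coupled system on $[0,T^h)$.

By Lemma~\ref{lem:unique}, any two solutions obtained in this way agree on their common interval. Since $\chi$ is unbounded when $T^h<\infty$, the intervals are equal and maximal. This proves the first assertion of the theorem.

Fix one such field $h$ and let $T<T_*$. We have shown that $H\to h$ in $L^1((0,T)\times\I)$, for both evolutions. Lemma~\ref{lem:stable} now gives
\begin{equation}\label{eq:three}
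   \int_0^T\Big(\Norm{U-V}_1+\|\hat U-V\|_1\Big)\,\d s\to0 .
\end{equation}
We have $\bar bF^N_{\rm kin}=e^{t_N(s)}\frac1N\sum_i\sigma_iU_i$, so (i) follows from \eqref{eq:three} and \eqref{eq:Vlimit}.

By \eqref{eq:three}, the errors $D_i(T)$ are $o(1)$ outside a set of $o(N)$ vertices. Combining this with \eqref{eq:rdiff} and Lemma~\ref{lem:degree}, we obtain for every fixed $u$:
\begin{equation}\label{eq:rclose}
\parbox{0.84\textwidth}{the budgets $r_e(T)$, $\hat r_e(T)$ and $r^h_e(T)$ differ by a uniform $o(1)$ on all but $o(N)$ of the edges with $\min\{\rho_e,\hat\rho_e\}\le u$.}
\end{equation}
On the other hand, \eqref{eq:memory} implies that for every fixed $u$,
\begin{equation}\label{eq:count}
   \big|\{e:\,0<\hat r_e(T)\le u\}\big|\le\tfrac12uN+o(N),
\end{equation}
and the same holds for $r^h$. An edge of $\FF_T^N\triangle\FF_T^{N,h}$ has zero budget in one process and a positive budget in the other. Hence $|\FF_T^N\triangle\FF_T^{N,h}|=o(N)$, and (iii) follows from Lemma~\ref{lem:frozen}.

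Finally, $B_e(t_N(T))\ge\Lambda B^0_e$ if and only if $r_e(T)\le\theta_N\rho_e$, where $\theta_N:=(\Lambda e^{t_N(T)})^{\gamma-1}\le\frac12$. Such an edge has $\rho_e\le2\Theta T$, and so $r_e(T)\le2\Theta T\Lambda^{\gamma-1}$. By \eqref{eq:rclose} and \eqref{eq:count}, at most $\Theta T\Lambda^{\gamma-1}N+o(N)$ of these edges lie outside $\FF_T^N$. Conversely, all but $o(N)$ edges of $\FF_T^N$ have $r_e(T)=o(1)$. For each $u>0$ at most $CuN+o(N)$ edges have $\rho_e\le u$. Since $\theta_N\to\Lambda^{\gamma-1}>0$, all but $o(N)$ edges of $\FF_T^N$ satisfy $r_e(T)\le\theta_N\rho_e$. This proves (ii).
\end{proof}

\section{Proof of the long-time limit}\label{sec:final}
Here we prove Theorem~\ref{thm:final}. We have to control the dynamics on an infinite time interval, on which the approximation of Section~\ref{sec:limit} is not available. The budgets do this for us, since they constrain the entire future of the pressure.

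Fix a small $\eps\in(0,1/10)$. By Lemma~\ref{lem:czero} there is $T$ with $n_T(\K)\le\eps^4$. We abbreviate $\FF:=\FF^N_T$, $r_e:=r_e(T)$ and $\hat r_e:=\hat r_e(T)$. With high probability, $\FF$ has at most $2\eps^4N$ components. In this section, constants without a subscript do not depend on $\eps$ and $T$.

Let $Y_i$ be the restriction of $U_i$ to $(T,\infty)$, and let $\Norm\cdot$ be the norm of $L^2(T,\infty)$. By Lemma~\ref{lem:budget},
\begin{equation}\label{eq:future}
   \Norm{Y_i-Y_j}^2\le r_{ij}\le\rho_{ij}\quad\mbox{for }ij\in\EE^N,\qquad\Norm{Y_i-Y_j}^2=r_{ij}\quad\mbox{for }ij\in\Surv^N .
\end{equation}
Since $\GG^N$ is connected and $U$ is normalized, each $Y_i$ belongs to $L^2(T,\infty)$.

\begin{lemma}\label{lem:conc}
With high probability there is $Y_*\in L^2(T,\infty)$ such that the numbers $\phi_i:=\Norm{Y_i-Y_*}$ satisfy
\[
   \big|\{i:\phi_i>\eps^{1/4}\}\big|\le C\eps^{1/2}N,\qquad\big|\{i:\phi_i>y\}\big|\le Ce^{-cy^{2/3}}N\quad\mbox{for all }y\ge1 .
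\]
\end{lemma}

\begin{proof}
Choose one vertex in each component of $\FF$, and let $Y_i'$ be the value of $Y$ at the chosen vertex in the component of $i$. The component sizes are tight, by Theorem~\ref{thm:main}(iii). So \eqref{eq:rclose} and \eqref{eq:future} give $\Norm{Y_i-Y_i'}=o(1)$ for all but $o(N)$ vertices.

Let $\Gamma:=\{e:0<\hat r_e\le\eps\}$. By \eqref{eq:memory}, given $\FF$, each edge outside $\FF$ belongs to $\Gamma$ independently with probability $q:=1-e^{-\eps/N}$. For $f,g:[N]\to[-1,1]$ put
\[
   \mathcal B(f,g):=\sum_{ij\in\EE^N\setminus\FF}\big(\mathbf 1_{ij\in\Gamma}-q\big)\,\frac{f_ig_j+f_jg_i}2 .
\]
Bernstein's inequality gives $\Prob(|\mathcal B(f,g)|>\eps^2N\,|\,\FF)\le2e^{-\eps^3N/2}$. There are at most $4^{2\eps^4N}$ pairs of $\pm1$-valued functions that are constant on the components of $\FF$. By a union bound and bilinearity, with high probability
\begin{equation}\label{eq:disc}
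   |\mathcal B(f,g)|\le\eps^2N\qquad\mbox{for all $f,g$ that are constant on the components of }\FF .
\end{equation}

We now use Schoenberg's representation of the Gaussian kernel. Let $\Psi(y):=1-e^{-\Norm y^2/2}$, and let $G$ be an independent isonormal Gaussian process on $L^2(T,\infty)$. Then
\begin{equation}\label{eq:schoenberg}
\begin{split}
   \Psi(y-y')&=1-\Ex_G\big[\cos G(y)\cos G(y')+\sin G(y)\sin G(y')\big]\\
   &=\tfrac12\Ex_G\big|e^{\mathrm iG(y)}-e^{\mathrm iG(y')}\big|^2 .
\end{split}
\end{equation}
We apply \eqref{eq:disc} to the functions $1$, $\cos G(Y'_i)$ and $\sin G(Y_i')$. As $\dd_eY'=0$ on $\FF$, we obtain
\[
   q\sum_{e\in\EE^N}\Psi(\dd_eY')\le\sum_{e\in\Gamma}\Psi(\dd_eY')+3\eps^2N .
\]
With high probability $|\Gamma|\le\eps N$. By \eqref{eq:rclose}, \eqref{eq:future} and Lemma~\ref{lem:degree}, all but $o(N)$ edges of $\Gamma$ have $\|\dd_eY'\|^2\le2\eps$, and hence $\Psi(\dd_eY')\le\eps$. Therefore $\sum_e\Psi(\dd_eY')\le C\eps N^2$.

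By the second expression in \eqref{eq:schoenberg} and the spectral gap \eqref{ass:gap}, it follows that $\sum_{i,j}\Psi(Y_i'-Y_j')\le C\eps N^2$. So some $Y_*:=Y_j'$ satisfies $\sum_i\Psi(Y_i'-Y_*)\le C\eps N$. Markov's inequality gives the first estimate.

For the second estimate let $\alpha(y):=|\{i:\phi_i>y\}|/N$. For small $\eps$ we have $\alpha(1)\le\frac12$. By \eqref{eq:future}, $|\phi_i-\phi_j|\le\sqrt{\rho_{ij}}$ on every edge. Lemma~\ref{lem:expand}, applied to the set $\{\phi>y\}$, gives
\[
   \alpha\Big(y+C\sqrt{\log(e/\alpha(y))}\Big)\le(1-c)\,\alpha(y)\qquad\mbox{if $y\ge1$ and }\alpha(y)>0 .
\]
Set $y_0:=1$ and $y_{l+1}:=y_l+C'\sqrt{l+1}$ with a large constant $C'$. We show by induction that $\alpha(y_l)\le(1-c)^l$. If $\alpha(y_l)\le(1-c)^{l+1}$, there is nothing to prove. Otherwise $\log(e/\alpha(y_l))\le C(l+1)$, and the last display applies. Since $y_l\le C(l+1)^{3/2}$, the second estimate follows.
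\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:final}]
\emph{Step 1: few surviving edges lie outside $\FF$.} Let $e=ij\in\Surv^N\setminus\FF$, with $\phi_i\ge\phi_j$. Then $\hat r_e>0$, and $r_e\le4\phi_i^2$ by \eqref{eq:future}.

By \eqref{eq:rclose} and \eqref{eq:count}, at most $C\eps^{1/2}N+o(N)$ such edges have $\phi_i\le\eps^{1/4}$. In the remaining cases $i$ lies in one of the sets
\[
   X_0:=\{\eps^{1/4}<\phi\le1\},\qquad X_l:=\{l<\phi\le l+1\}\quad\mbox{for }l\ge1 .
\]
Lemma~\ref{lem:conc} gives $|X_l|\le C\eps^{1/4}e^{-cl^{2/3}}N$, with a smaller value of $c$. If $i\in X_l$, then $r_e\le4(l+1)^2$ and $\rho_e\le4(l+1)^2+\Theta T$.

Fix $l_0$. For $l\le l_0$, all but $o(N)$ of the edges under consideration belong to the graph $\{0<\hat r_e\le5(l+1)^2\}$, by \eqref{eq:rclose}. By \eqref{eq:memory} and Lemma~\ref{lem:degree}, with high probability their number is at most
\[
   C\sum_{l\le l_0}(l+1)^2\sqrt{|X_l|N}+o(N)\le C\eps^{1/8}N+o(N).
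\]
For $l>l_0$ we use instead the graph $\{\rho_e\le4(l+1)^2+\Theta T\}$ and the bound on the expectation in Lemma~\ref{lem:degree}. On the event of Lemma~\ref{lem:conc}, the number of these edges is bounded by a random variable with mean at most
\[
   C_TN\sum_{l>l_0}(l+1)^2e^{-cl^{2/3}/2}.
\]
For large $l_0$ this is at most $\eps^2N$. Hence, with probability at least $1-\eps-o(1)$,
\begin{equation}\label{eq:upper}
   |\Surv^N\setminus\FF|\le C\eps^{1/8}N .
\end{equation}

\emph{Step 2: many edges survive.} We count the components of $([N],\Surv^N)$. At most $\eps N$ of them have more than $1/\eps$ vertices, and at most $|\Surv^N\setminus\FF|$ of them contain an edge outside $\FF$. By Lemma~\ref{lem:budget}, each of the others is a tree with $k\le1/\eps$ vertices and zero total source, all of whose edges have $\hat\rho_e\le\Theta T$. For fixed $k$, the expected number of such trees in $\GG^N$ is at most
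\[
   C_k\Big(\frac{\Theta T}N\Big)^{k-1}\big|\{(i_1,\dots,i_k)\in[N]^k:\ \sigma_{i_1}+\dots+\sigma_{i_k}=0\}\big| .
\]
This is $o(N)$ by \eqref{ass:src}, because the closed set $\{\sigma_1+\dots+\sigma_k=0\}$ is null for $\pi^{\otimes k}$. Together with \eqref{eq:upper}, we find that there are at most $C\eps^{1/8}N$ components. Thus $|\Surv^N|\ge(1-C\eps^{1/8})N$.

\emph{Step 3: conclusion.} Since $|\FF|<N$,
\[
   |\FF\setminus\Surv^N|=|\FF|-|\Surv^N|+|\Surv^N\setminus\FF|\le C\eps^{1/8}N .
\]
Moreover, $|\FF^N_\infty\setminus\FF|$ is less than the number of components of $\FF$. So $|\Surv^N\triangle\FF^N_\infty|\le C\eps^{1/8}N$ with probability at least $1-2\eps-o(1)$. As $\eps$ is arbitrary, $|\Surv^N\triangle\FF^N_\infty|=o(N)$ and $|\Surv^N|=N+o(N)$. The remaining assertions follow from $\FF^N_s\subset\FF^N_\infty$, from $|\FF_s^N|=(1-n_s(\K))N+o(N)$, and from Lemma~\ref{lem:czero}.
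\end{proof}

\section{Gaussian sources and the uniform spanning tree}\label{sec:ust}
For fixed $N$, the contraction process makes sense for any source vector with zero sum. Let $\mathsf D:=\operatorname{diag}(d_i)$, and let $\mathsf L:=\mathsf D-W^N/N$ be the rescaled graph Laplacian.

\begin{lemma}\label{lem:gff}
Let $\sigma$ be a centered Gaussian vector with covariance $\mathsf L$, independent of the $\hat\rho_e$. Then $\FF^N_\infty$ is a uniform spanning tree of $\GG^N$.
\end{lemma}

\begin{proof}
Let $\mathcal H$ be $\R^N$ modulo constants, with the squared norm $|z|^2:=z\cdot\mathsf Lz=\frac1N\sum_e(\dd_ez)^2$. Orient the edges, and define $a_e\in\mathcal H$ by $(a_e,z)_{\mathcal H}=N^{-1/2}\dd_ez$. Then $\sum_e(a_e,z)_{\mathcal H}^2=|z|^2$.

The initial pressure $\hat U(0)=\mathsf L^{-1}\sigma$ is a standard Gaussian vector of $\mathcal H$, that is, a Gaussian free field. After the edges $e_1,\dots,e_j$ have been added, the pressure is $u_j=\Pi_j\hat U(0)$. Here $\Pi_j$ is the orthogonal projection onto $\mathcal H_j:=\{a_{e_1},\dots,a_{e_j}\}^\perp$. Given $u_j$, the next edge is $e$ with probability $(a_e,u_j)_{\mathcal H}^2/|u_j|^2$.

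We claim that, given $e_1,\dots,e_j$ with $j<N-1$, the law of $u_j$ is rotation invariant in $\mathcal H_j$ and has no atom at zero. Suppose that this holds for some $j$. Then the next edge is $e$ with conditional probability $|\Pi_ja_e|^2/(N-1-j)$. Conditioning on this choice multiplies the law of $u_j$ by a function that is invariant under the rotations of $\mathcal H_j$ that fix $\Pi_ja_e$. So the claim holds for $j+1$.

The process therefore makes $N-1$ steps. The probability of a sequence $e_1,\dots,e_{N-1}$ is
\[
   \frac1{(N-1)!}\prod_{j=1}^{N-1}|\Pi_{j-1}a_{e_j}|^2=\frac1{(N-1)!}\det\big((a_{e_j},a_{e_l})_{\mathcal H}\big)_{j,l=1}^{N-1}.
\]
The reduced incidence matrix of a spanning tree has determinant $\pm1$. Hence this Gram determinant has the same value for all spanning trees.
\end{proof}

We use the following result of Pemantle and Peres \cite[Theorem 1.1]{PP}. If $\TT$ is a uniform spanning tree of a connected graph with $N$ vertices, and $f$ is a function of edge sets that is $1$-Lipschitz for the Hamming distance, then
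\begin{equation}\label{eq:PP}
   \Prob\big(f(\TT)-\Ex f(\TT)\ge y\big)\le e^{-y^2/(8N)}\qquad\mbox{for all }y>0 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:ust}]
The sources \eqref{eq:randsrc} are uniformly bounded and sum to zero. By the law of large numbers and the convergence $d^N\to d$ in $L^1$, they satisfy \eqref{ass:src} in probability. The limit $\pi$ is the law of $(x,\sqrt{d(x)}Z_1)$, with $x$ uniform and independent of $Z_1$. This measure is symmetric in $\sigma$. Its $\sigma$-marginal has no atoms, because $\mathfrak h<\infty$. We condition on the sources and pass to almost surely convergent subsequences. Theorems~\ref{thm:nogel}(b) and \ref{thm:final} then give $|\Surv^N\triangle\FF^N_\infty|=o(N)$. It remains to compare $\FF^N_\infty$ with $\TT^N$.

Let $\Pi$ be the orthogonal projection of $\R^N$ onto the hyperplane orthogonal to $(\sqrt{d_i})_i$. Then $\sigma=\mathsf D^{1/2}\Pi Z$. The sources of Lemma~\ref{lem:gff} can be written as $\mathsf D^{1/2}G$, where $G$ is a centered Gaussian vector in this hyperplane with covariance $\mathsf D^{-1/2}\mathsf L\mathsf D^{-1/2}$. By \eqref{eq:SG}, the eigenvalues $\vartheta_j$ of this matrix on the hyperplane lie in $[\lambda/2,2]$. Furthermore,
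\[
   \sum_j(1-\vartheta_j)^2\le\sum_{i,j}\frac{(W^N_{ij})^2}{N^2d_id_j}\le\frac{16}{\lambda^2}.
\]

Let $G_0$ be a standard Gaussian vector in the hyperplane. The logarithm of the ratio of the densities of $G_0$ and $G$ is a quadratic polynomial, and $\Pi Z$ has the same mean and covariance as $G_0$. Writing $\operatorname{Ent}$ for the relative entropy of the laws, we therefore have
\[
   \operatorname{Ent}(\Pi Z\,|\,G)=\operatorname{Ent}(\Pi Z\,|\,G_0)+\frac12\sum_j\Big(\frac1{\vartheta_j}-1+\log\vartheta_j\Big)\le N\mathfrak h+C_\lambda .
\]
Relative entropy does not increase under a Markov kernel. So Lemma~\ref{lem:gff} gives $\operatorname{Ent}(\FF^N_\infty\,|\,\TT^N)\le N\mathfrak h+C_\lambda$.

We conclude by the argument of Bobkov and G\"otze \cite{BG}. Applying \eqref{eq:PP} to $\pm f$, we get $\log\Ex e^{\theta(f(\TT^N)-\Ex f(\TT^N))}\le C_1N\theta^2$ for all $\theta>0$, with an absolute constant $C_1$. The variational formula for the entropy, optimized over $\theta$, yields
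\[
   \Ex f(\FF^N_\infty)-\Ex f(\TT^N)\le2\sqrt{C_1N(N\mathfrak h+C_\lambda)}
\]
for every $1$-Lipschitz $f$. By Kantorovich duality, there is a coupling for which $\Ex|\FF^N_\infty\triangle\TT^N|$ obeys the same bound. Gluing it with the joint law of $\Surv^N$ and $\FF^N_\infty$ proves the theorem, with $C_0=2\sqrt{C_1}$.
\end{proof}

\appendix
\section{Auxiliary results on random graphs}

\begin{lemma}\label{lem:degree}
Consider a random graph on $[N]$ whose edges are present independently, with probabilities at most $u/N$. Let $\Delta$ be the sum of its squared degrees. Then $\Ex\Delta\le(1+u)^2N$, and every vertex set $X$ meets at most $\sqrt{|X|\Delta}$ edges. For fixed $u$, the graph has at most $uN/2+o(N)$ edges, and $\Delta\le2(1+u)^2N$ with high probability.
\end{lemma}

\begin{proof}
The bound for $X$ is the Cauchy--Schwarz inequality. For the other claims we may assume, by monotonicity, that all probabilities equal $u/N$. A degree then has second moment at most $u+u^2$. For fixed $u$, both $\Delta$ and the number of edges have variance $O(N)$, so Chebyshev's inequality applies.
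\end{proof}

\begin{lemma}\label{lem:sprinkle}
Consider spanning forests on $[N]$ such that the size of the component of a uniform vertex converges in law to a variable with finite mean $\chi$. Add edges independently, each with probability at most $\eps/N$, where $\eps\chi\le\frac12$. Then there is a random variable $\xi$, depending only on $\eps$ and the limit law, with $\Ex\xi\le2\chi$ and the following property. For every $k$, the fraction of vertices in components of size greater than $k$ is at most $\Prob(\xi>k)+o(1)$.
\end{lemma}

\begin{proof}
By monotonicity we may add every pair with probability exactly $\eps/N$. Explore the new component of a uniform vertex, one old component at a time, and stop when more than $k$ vertices have been found. The number of new edges at an explored vertex is asymptotically Poisson with mean $\eps$, and their other endpoints are asymptotically uniform. The size of the old component of a uniform vertex is tight, so the exploration returns to a visited old component with probability $o(1)$.

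The exploration therefore converges to a branching process of old components. Their sizes are independent and have the limit law, and each of their vertices has a Poisson number of children with mean $\eps$. The total number $\xi$ of vertices satisfies $\Ex\xi=\chi\sum_{j\ge0}(\eps\chi)^j\le2\chi$.

In the same way, the explorations from two independent uniform vertices are asymptotically independent. Hence the fraction in question has mean $\Prob(\xi>k)+o(1)$ and variance $o(1)$.
\end{proof}

\begin{lemma}\label{lem:expand}
Assume \eqref{ass:gap} and \eqref{ass:edge}. With high probability, every nonempty $X\subset[N]$ with $|X|\le N/2$ contains at least $\lambda|X|/16$ vertices that are joined to $[N]\setminus X$ by an edge with $\rho_e\le C\log(eN/|X|)$. The constant $C$ depends only on $\lambda$.
\end{lemma}

\begin{proof}
Applying \eqref{ass:gap} to $\mathbf 1_X-|X|/N$, we see that at least $\lambda N|X|/4$ edges leave $X$. Hence at least $\lambda|X|/8$ vertices of $X$ have at least $\lambda N/8$ neighbors outside $X$.

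Let $u:=C\log(eN/|X|)$. For large $N$ we have $\Prob(\rho_e\le u)\ge u/(2N)$. So each of these vertices fails to have the required edge with probability at most $e^{-\lambda u/16}$, independently of the others. If $C$ is large, the probability that at least $\lambda|X|/16$ of them fail is at most
\[
   2^{|X|}e^{-\lambda^2u|X|/256}\le\big(eN/|X|\big)^{-3|X|}.
\]
There are at most $(eN/k)^k$ sets of size $k$, and $\sum_{k\le N/2}(eN/k)^{-2k}\to0$.
\end{proof}

\end{document}
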